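\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}

\begin{document}
\title{The egalitarian allocation beyond convex games:\\ existence, network flows and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The profit of a combinatorial exchange has to be shared among its sellers and buyers. Heller and Krumke compute the egalitarian allocation of Dutta and Ray with network flows, provided that coalitions may use only the winning trades. This restriction makes the game convex. We remove it for exchanges with divisible trades and nested upper quotas. First, we characterize the egalitarian allocation, including its existence, in every game with transferable utility. We then decide existence and compute the allocation with $\O(2^k n)$ minimum cost and parametric flow computations, where $k$ of the $n$ players have a trade in an overbooked quota. For integral quantities, $2^k$ can be replaced by $(n+1)^\sigma$, where $\sigma$ is the total overbooking. The setting of Heller and Krumke is the case $k=\sigma=0$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. Without a bound on the parameters, deciding existence is PSPACE-complete, even for assignment games.
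\end{abstract}

\section{Introduction}
A combinatorial exchange receives bids from sellers and buyers, selects the trades that are carried out, and divides the resulting profit. Usually, some players offer more trades than they can serve. A group that leaves the exchange may then fall back on trades that were rejected, and these trades add to its bargaining power.

\emph{Cooperative games} model this power by assigning a value to each group. The \emph{egalitarian allocation} (EA) of Dutta and Ray \cite{DR89} is a division of the profit that is as equal as possible among those to which no group can object with an egalitarian allocation of its own. A game has at most one EA. In a convex game the EA exists and coincides with Fujishige's lexicographically optimal base (cf.\ \cite{DR89,Fuj80}). Heller and Krumke \cite{HK21} fix an optimal solution of the exchange and credit each group with the winning trades among its members. For this game they show that the EA is given by an almost equal maximum flow with smallest deviation, and that it can be computed in strongly polynomial time. Their game is a graph game with non-negative weights (cf.\ \cite{DP94}). It is therefore convex, and a single parametric flow computation suffices (cf.\ \cite{GGT89}).

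Once rejected trades count, convexity is lost and the EA need not exist. Much less is known in this case. Llerena and Mauri \cite{LM17} extend the convex theory to the class of exact partition games. Other authors change the solution concept. They study strong constrained egalitarian allocations (cf.\ \cite{DR91}), the procedural egalitarian solution (cf.\ \cite{DBH17}), or leximin and leximax core elements of assignment and flow games (cf.\ \cite{Vaz24,GGSV24}). We are not aware of an earlier existence criterion for the EA that is necessary and sufficient in all games, or of a hardness result for it.

In this paper, we extend the flow computation of \cite{HK21} from the winning trades to the whole exchange, for divisible trades with nested upper quotas. We define a \emph{claim vector} for every game and prove that the EA exists if and only if the claims add up to the total profit, in which case the two vectors agree (Theorem~\ref{thm:char}). Our main result, Theorem~\ref{thm:flow}, computes the claim vector of an exchange with network flows. The running time is strongly polynomial if $\O(\log n)$ of the $n$ players have a trade in an overbooked quota, or if the quantities are integral and the total overbooking is bounded by a constant. The game of \cite{HK21} has no overbooking. Thus, the gain is in the class of games, and we claim no speed-up in the convex case. We also show that our dependence on either parameter is essentially optimal under the Exponential Time Hypothesis (ETH), and that the existence problem is PSPACE-complete for assignment games (Theorems~\ref{thm:pspace} and~\ref{thm:clique}).

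Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:char} contains the characterization, Section~\ref{sec:flow} the algorithm, and Section~\ref{sec:lower} the lower bounds. Some open questions close the paper.

\section{Preliminaries}\label{sec:prelim}
For a vector $x$ and a set $T$ of indices, $x_T$ is the restriction of $x$ to $T$. We write $x(T)=\sum_{i\in T}x_i$, $\min_T x=\min_{i\in T}x_i$ and $T^{>\mu}=\{i\in T: x_i>\mu\}$. Adding and removing a single element is denoted by $T+i$ and $T-i$.

\subsection{Game Theory}
A \emph{game} $(N,v)$ consists of a set $N$ of $n$ players and a function $v\colon 2^N\to\R$ with $v(\emptyset)=0$. Its \emph{core} is the set of all $x\in\R^N$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S\subseteq N$. We call a player $i\in M\subseteq N$ \emph{convex in $M$} if
\[
v(S+i)-v(S)\le v(T+i)-v(T)\qquad\text{for all } S\subseteq T\subseteq M-i.
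\]
The game is \emph{convex} if all players are convex in $N$.

Let $x,y\in\R^S$ with $x(S)=y(S)$. Then $x$ \emph{Lorenz dominates} $y$ if, for every $j$, the sum of the $j$ largest entries of $x$ is at most that of $y$, with strict inequality for some $j$. A small transfer from a larger to a smaller entry of $y$ produces such a vector.

The following notions from \cite{DR89} are defined by induction on $|S|$. A vector $x\in\R^S$ is \emph{blocked} if some non-empty $T\subsetneq S$ has an EA $y$ with $y\ge x_T$ and $y\ne x_T$. The \emph{Lorenz core} $L(S)$ consists of the unblocked vectors with $x(S)=v(S)$. An \emph{EA of $S$} is an element of $L(S)$ that no element of $L(S)$ Lorenz dominates. The EA of the game is that of $N$.

Existence, which is stated without qualification in \cite{HK21}, does not hold for all games (cf.\ \cite{DR89}). It already fails if a seller can sell one unit to either of two buyers at the same positive profit.

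\subsection{Parametric Flows}
Consider a network with source $s$ and sink $t$ in which all arcs into $t$ have the same capacity $\lambda\ge 0$ and all other capacities are fixed. The maximum flow value is a piecewise linear function of $\lambda$. Gallo, Grigoriadis and Tarjan \cite{GGT89} compute this function in $\O(n'm'\log n')$ operations for $n'$ nodes and $m'$ arcs. Within this bound we obtain the least $\lambda$ for which a prescribed flow value is reached, together with the largest source side of a minimum cut for this $\lambda$. We call this one \emph{parametric flow computation}. We also use that minimum cost flows and minimizers of submodular functions can be found in strongly polynomial time (cf.\ \cite{Orl93,Sch00}).

\section{Characterization for Arbitrary Games}\label{sec:char}
In a convex game, the EA is found by fixing the payments from the highest to the lowest, and the remaining players may cooperate with all players fixed so far. In general, a coalition can pay a fixed player a high amount only if it can justify this amount by itself. The following definition, which proceeds by induction on $|P|$, makes this precise.

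\begin{definition}[Witnesses]\label{def:witness}
Let $x\in\R^S$. A set $P\subseteq S$ is \emph{supported} (by $x$) if every $i\in P$ has a witness $W\subseteq P$. Here, $W$ is a \emph{witness} for $i\in W$ if $x(W)=v(W)$, $x_i=\min_W x$, and $W^{>x_i}$ is supported.
\end{definition}

We use the following immediate consequences without further notice. Whether $P$ is supported depends only on $x_P$. The empty set, all witnesses and all unions of supported sets are supported. If $P$ is supported, then so is $P^{>\mu}$ for every $\mu$.

The \emph{claim vector} $x\in\R^S$ of a coalition $S$ is built in rounds. Let $A$ be the set of players whose claims are fixed, initially $A=\emptyset$. While $A\neq S$, we call $T\subseteq S$ a \emph{candidate} if $T\not\subseteq A$ and $T\cap A$ is supported. Its \emph{offer} is
\[
\rho(T)=\frac{v(T)-x(T\cap A)}{|T\setminus A|}.
\]
Every singleton outside $A$ is a candidate. Let $\lambda$ be the largest offer, and call the candidates with this offer \emph{best}. Every player outside $A$ that lies in a best candidate receives the claim $\lambda$ and is added to $A$. We write $\lambda_\tau$ for the largest offer in round $\tau$ and $A_\tau$ for the set $A$ after this round.

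This procedure is modeled on the algorithm for convex games in \cite{DR89,Fuj80}. Claims that are acquired in rounds and may exceed $v(N)$ in total also occur in \cite{DBH17}, where they lead to a different solution concept. It is the restriction to supported sets that ties our claims to the EA.

\begin{lemma}\label{lem:claims}
We have $\lambda_1>\lambda_2>\cdots$. The witnesses for a player $i$ are exactly the best candidates containing $i$ in the round in which $i$ is fixed. Moreover, the claim vector of $S$ has the following properties.
\begin{itemize}
\item[(C1)] $S$ is supported.
\item[(C2)] If $\emptyset\ne T\subseteq S$, $\mu\ge\min_T x$, and $T^{>\mu}$ is supported, then
\[
\sum_{i\in T}\max\{x_i,\mu\}\ge v(T),
\]
with strict inequality if $\mu>\min_T x$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $\lambda_1>\dots>\lambda_\tau$, and let $T$ be a candidate in round $\tau+1$. The set $T\cap A_{\tau-1}=(T\cap A_\tau)^{>\lambda_\tau}$ is supported, so $T$ was a candidate in round $\tau$. It was not best, because $T\not\subseteq A_\tau$. Hence,
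\[
v(T)<x(T\cap A_{\tau-1})+\lambda_\tau|T\setminus A_{\tau-1}|=x(T\cap A_\tau)+\lambda_\tau|T\setminus A_\tau|,
\]
which gives $\lambda_{\tau+1}<\lambda_\tau$.

Let $i$ be fixed in round $\tau$ and let $i\in W$. Then $W^{>x_i}=W\cap A_{\tau-1}$. If $W$ is best in round $\tau$ or a witness for $i$, then this set is supported and $x$ equals $\lambda_\tau$ on the rest of $W$. In this situation $x(W)=v(W)$ is equivalent to $\rho(W)=\lambda_\tau$. This proves the statement on witnesses and, thus, (C1).

For (C2), let $\tau$ be the first round with $\lambda_\tau\le\mu$. Then $T\cap A_{\tau-1}=T^{>\mu}\neq T$, so $T$ is a candidate in this round and
\[
v(T)\le x(T^{>\mu})+\lambda_\tau|T\setminus T^{>\mu}|\le\sum_{i\in T}\max\{x_i,\mu\}.
\]
If equality holds throughout, then $T$ is best and $\mu=\lambda_\tau=\min_T x$.
\end{proof}

For two different vectors $x,y\in\R^S$, the \emph{critical level} is the largest $\mu$ with $\{i:x_i=\mu\}\ne\{i:y_i=\mu\}$. Entries above $\mu$ are the same in both vectors and belong to the same players. We write $x\succ y$ if $\{i:y_i=\mu\}\subsetneq\{i:x_i=\mu\}$. In this case $y\succ x$ and $y\ge x$ are impossible. Also, $x$ does not Lorenz dominate $y$, as one sees by summing the $|\{i:x_i\ge\mu\}|$ largest entries.

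\begin{lemma}\label{lem:compare}
If $x\in\R^S$ satisfies (C2) and $y\in\R^S$ satisfies (C1), then $x=y$ or $x\succ y$. In particular, only the claim vector of $S$ satisfies both properties.
\end{lemma}
\begin{proof}
Let $x\ne y$, let $\mu$ be the critical level, and let $y_i=\mu$. Take a witness $W$ for $i$ with respect to $y$. The set $W^{>\mu}$ is the same for both vectors, and they agree on it. So it is supported by $x$, and $\sum_{j\in W}\max\{x_j,\mu\}=y(W)=v(W)$. By (C2), we get $\min_W x\ge\mu$. Since $x_i\le\mu$, it follows that $x_i=\mu$.
\end{proof}

\begin{theorem}[Characterization by Claims]\label{thm:char}
Let $(N,v)$ be any game, and let $x$ be the claim vector of a non-empty coalition $S$. Then $S$ has an EA if and only if $x(S)=v(S)$. In this case $x$ is its only EA.
\end{theorem}
\begin{proof}
We use induction on $|S|$ and assume the statement for all proper non-empty subsets of $S$.

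First, $x$ is not blocked. Indeed, an EA $y$ of $T\subsetneq S$ is the claim vector of $T$, and $x_T$ satisfies (C2) on $T$. By Lemma~\ref{lem:compare}, we have $x_T=y$ or $x_T\succ y$. In neither case does $y$ block $x$.

Next, we show that
\begin{equation}\label{eq:lorenz}
z\succ x\qquad\text{for all } z\in L(S) \text{ with } z\ne x.
\end{equation}
Let $\mu$ be the critical level, let $x_i=\mu$, and let $W$ be a witness for $i$ with respect to $x$. Then $z_W\le x_W$. If $W=S$, both vectors have the sum $v(S)$, which contradicts $z\neq x$. So $W\subsetneq S$. The vector $x_W$ satisfies (C1) and (C2) on $W$ and has the sum $v(W)$. By Lemma~\ref{lem:compare} and induction, it is the EA of $W$. As it does not block $z$, we get $z_W=x_W$ and $z_i=\mu$. This proves \eqref{eq:lorenz}. Consequently, $x$ is an EA if $x(S)=v(S)$.

Conversely, let $z$ be an EA of $S$. We show that $z$ satisfies (C1), using small transfers as in the uniqueness proof of \cite{DR89}. Let $z_i>z_j=\min_S z$, and let $z^\varepsilon$ arise from $z$ by moving $\varepsilon$ from $i$ to $j$. For small $\varepsilon>0$, this vector Lorenz dominates $z$, so it is blocked. The proper subsets of $S$ have finitely many EAs in total. Hence, one EA $y$ of one set $T\subsetneq S$ blocks $z^\varepsilon$ for arbitrarily small $\varepsilon$. In the limit $y\ge z_T$, and thus $y=z_T$ because $z$ is not blocked. We must have $i\in T$, since otherwise $z^\varepsilon_T\ge y$. By induction, $z_T$ is the claim vector of $T$, so $i$ has a witness with respect to $z$.

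It follows that the set of players above the minimum of $z$ is supported by $z$. Therefore, $S$ is a witness for all other players, and $z$ satisfies (C1). Lemma~\ref{lem:compare} gives $x=z$ or $x\succ z$, and \eqref{eq:lorenz} excludes the latter.
\end{proof}

\section{Application to Flow Games}\label{sec:flow}
An \emph{exchange} is a bipartite multigraph $(N,E)$ of sellers and buyers. Each of the $m$ edges $e$ is a divisible \emph{trade} with a finite volume $u_e>0$ and a profit $c_e\ge0$ per unit. Every player has a laminar family of non-empty sets of its trades, for instance one set for each time point and one for the whole contract. Each such \emph{quota} $C$ has a bound $b_C\ge0$. There are no lower bounds. With $E[S]$ denoting the trades inside $S$, the value of a coalition is
\[
v(S)=\max\Big\{\sum_{e\in E[S]}c_ef_e \;:\; 0\le f\le u,\ f(C\cap E[S])\le b_C\text{ for all quotas }C\Big\}.
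\]
This is a minimum cost flow problem of size $\O(n+m)$: the quotas of the sellers form a tree of arcs leaving the source, and those of the buyers form a tree entering the sink. The \emph{assignment games} of \cite{SS71} arise if all volumes are $1$ and each player may trade one unit in total.

A quota is \emph{overbooked} if $u(C)>b_C$. Both ends of a trade in an overbooked quota are called \emph{contested}. Let $k$ be the number of contested players, and let
\[
\sigma=\sum_C\max\{0,u(C)-b_C\}
\]
be the \emph{total overbooking}. Let $f^*$ be an optimal solution for $N$. If each trade lies in at most $d$ quotas, then $\sigma$ is at most $d$ times the rejected volume $u(E)-f^*(E)$. The game of \cite{HK21} has the values $\sum_{e\in E[S]}c_ef^*_e$. It is obtained by keeping only the winning trades, with volumes $f^*$, and so it has $k=\sigma=0$.

By Theorem~\ref{thm:char}, it suffices to compute the claim vector $x$ of $N$. The difficulty is that supported sets are defined recursively and may be exponentially many. We will keep track of just one supported set for each member of a small family of subgames.

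For $M\subseteq N$, let $K(M)$ be the set of contested players in the exchange restricted to $M$ and $E[M]$. Put $w_e=c_eu_e$. Quotas that are not overbooked in $M$ are redundant there, and the others only constrain trades in $E[K(M)]$. Hence,
\begin{equation}\label{eq:split}
v(T)=v(T\cap K(M))+w\big(E[T]\setminus E[K(M)]\big)\qquad\text{for all }T\subseteq M.
\end{equation}
In particular, all players in $M\setminus K(M)$ are convex in $M$. This is the only property of exchanges that is used in Lemmas~\ref{lem:absorb} and~\ref{lem:correct}.

The \emph{children} of $M$ are the sets $M-i$ with $i\in K(M)$. The \emph{descendants} of $M$ are $M$ itself, its children, their children, and so on. Let $\M$ be the family of descendants of $N$. By deleting players of $K(\cdot)\setminus T$ as long as possible, we see that
\begin{equation}\label{eq:cover}
\text{for all $T\subseteq M$, some descendant $M'$ of $M$ has }K(M')\subseteq T\subseteq M'.
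\end{equation}
The key observation is that, inside such a subgame, a best candidate loses nothing by taking in a supported set.

\begin{lemma}\label{lem:absorb}
Let $T$ be a best candidate in some round, let $K(M)\subseteq T\subseteq M$, and let $P\subseteq M\cap A$ be supported. Then $T\cup P$ is a best candidate.
\end{lemma}
\begin{proof}
Let $T'$ be a maximal best candidate with $T\subseteq T'\subseteq T\cup P$, and suppose $P\not\subseteq T'$. Choose $i\in P\setminus T'$ with the largest claim and a witness $W\subseteq P$ for $i$. Put $R=W\cap T'$ and $D=W\setminus T'$. By the choice of $i$, we have $W^{>x_i}\subseteq R$.

We first show $x(R)\ge v(R)$. This is clear for $R=\emptyset$. Otherwise, let $\mu=\min_R x\ge x_i$. Then $R^{>\mu}=W^{>\mu}$ is supported, and (C2) applies.

The players in $D$ lie outside $K(M)$, so they are convex in $M$. Adding them one by one to both $R$ and $T'\supseteq R$ yields
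\[
v(T'\cup D)-v(T')\ge v(W)-v(R)\ge x(W)-x(R)=x(D).
\]
The set $T'\cup D$ is a candidate, because its intersection with $A$ is the supported set $(T'\cap A)\cup W$. It has the same players outside $A$ as $T'$, so its offer is at least that of $T'$. This contradicts the maximality of $T'$.
\end{proof}

The algorithm maintains a set $P_M$ for every $M\in\M$. Initially, $A$ and all sets $P_M$ are empty. While $A\ne N$, it performs the following round.
\begin{enumerate}
\item Call $M\in\M$ \emph{active} if $M\not\subseteq A$ and $K(M)\cap A\subseteq P_M$. For each active $M$, compute
\begin{equation}\label{eq:ratio}
\lambda_M=\max\big\{\rho(P_M\cup U): U\ne\emptyset,\ K(M)\setminus A\subseteq U\subseteq M\setminus A\big\}
\end{equation}
and the union $U_M$ of all maximizers. Let $\lambda$ be the largest $\lambda_M$.
\item For each $M\in\M$, let $B_M$ be the union of the sets $U_{M'}$ over all active descendants $M'$ of $M$ with $\lambda_{M'}=\lambda$.
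\item Give the players in $B_N$ the claim $\lambda$ and add them to $A$. For each $M\in\M$, add $B_M$ to $P_M$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
The algorithm computes the claim vector of $N$ in at most $n$ rounds.
\end{lemma}
\begin{proof}
We show by induction that its rounds agree with those of Section~\ref{sec:char}, and that $P_M$ is the set of players in $A$ that have a witness inside $M$. Equivalently, $P_M$ is the largest supported subset of $M\cap A$.

Assume this at the start of a round. Then every set $P_M\cup U$ in \eqref{eq:ratio} is a candidate contained in $M$. Conversely, let $M\in\M$, let $T\subseteq M$ be a best candidate, and choose $M'$ according to \eqref{eq:cover}. Since $T\cap A$ is supported, it lies in $P_{M'}$. So $M'$ is active, and $U=T\setminus A$ is feasible in \eqref{eq:ratio} for $M'$. By Lemma~\ref{lem:absorb}, the set $P_{M'}\cup U=T\cup P_{M'}$ is a best candidate.

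The case $M=N$ shows that $\lambda$ is the largest offer. It follows that $B_M$ is the union of the sets $T\setminus A$ over all best candidates $T\subseteq M$. Thus, $B_N$ is the set of players to be fixed. By Lemma~\ref{lem:claims}, $B_M$ consists of those among them that have a witness inside $M$.
\end{proof}

It remains to solve \eqref{eq:ratio}. We use a variant of the profit sharing graph of \cite{HK21}, in a compact form known from the densest subgraph problem (cf.\ \cite{Gol84}). For an active $M$, put
\[
Z=K(M)\setminus A,\qquad F=M\setminus(A\cup K(M)),\qquad Y=P_M\cup Z\cup F.
\]
The network $H_M(\lambda)$ has the nodes $s$, $t$ and $Z\cup F$. For each trade $e\in E[Y]$ with an end in $F$, choose such an end $i$ and add an arc $(s,i)$ of capacity $w_e$. If the other end $j$ is also in $F$, add an arc $(i,j)$ of capacity $w_e$. Every $i\in Z$ gets an arc $(s,i)$ of infinite capacity, and every $i\in Z\cup F$ gets an arc $(i,t)$ of capacity $\lambda$. The profit to be shared is $\Delta_M=v(Y)-x(P_M)$.

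\begin{lemma}\label{lem:network}
If $\Delta_M<0$, then $\lambda_M$ is not the largest offer of the round. Otherwise, $\lambda_M$ is the least $\lambda\ge0$ for which $H_M(\lambda)$ has a flow of value $\Delta_M$, and $U_M+s$ is the largest source side of a minimum cut in $H_M(\lambda_M)$.
\end{lemma}
\begin{proof}
Since $v$ is monotone, $\lambda_M<0$ holds if and only if $\Delta_M<0$. A singleton offers $0$, which proves the first statement.

The finite cuts have source sides $U+s$ with $Z\subseteq U\subseteq Z\cup F$. A trade $e\in E[Y]$ contributes $w_e$ to such a cut if it has an end in $F\setminus U$, and nothing otherwise. As $M$ is active, $K(M)\subseteq P_M\cup U$. By \eqref{eq:split}, the contributions add up to $v(Y)-v(P_M\cup U)$. So the capacity of the cut is
\[
\Delta_M+\lambda|U|-\big(v(P_M\cup U)-x(P_M)\big).
\]
For $U\neq\emptyset$ this equals $\Delta_M+|U|\,(\lambda-\rho(P_M\cup U))$. For $U=\emptyset$ it is at least $\Delta_M$, because (C2) gives $x(P_M)\ge v(P_M)$ for the supported set $P_M$. The statement on $\lambda_M$ now follows from the max-flow min-cut theorem. For $\lambda=\lambda_M$, the minimum cuts with $U\ne\emptyset$ are exactly the maximizers of \eqref{eq:ratio}, and the union of their source sides is again a minimum cut.
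\end{proof}

\begin{theorem}[Computation by Flows]\label{thm:flow}
Consider an exchange with $k$ contested players and total overbooking $\sigma$. Let
\[
\beta=\sum_{j=0}^{\sigma}\binom kj\le\min\{2^k,(n+1)^\sigma\}
\]
if all volumes and quota bounds are integers, and let $\beta=2^k$ otherwise. One can decide whether the EA exists, and compute it if it does, with at most $\beta$ minimum cost flow computations, at most $\beta n$ parametric flow computations, and $\O(\beta n(n^2+m))$ further operations. All networks have size $\O(n+m)$.

In particular, the algorithm is strongly polynomial for $k=\O(\log n)$, and for integral volumes and bounds with $\sigma=\O(1)$.
\end{theorem}
\begin{proof}
We have $K(M)\subseteq K(N)$ for all $M$. So every member of $\M$ is $N$ minus a subset of $K(N)$, and $|\M|\le2^k$. Passing to a child removes a trade from an overbooked quota. For integral data, this lowers the total overbooking by at least $1$, so at most $\sigma$ players are deleted. In both cases $|\M|\le\beta$.

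We generate $\M$ with $\O(n^2+m)$ operations per member, using a trie to detect duplicates. For each $M\in\M$ we compute $v(K(M))$ once by a minimum cost flow. By \eqref{eq:split}, this gives $v(N)$ and all values $v(Y)$ that are needed later. By Lemma~\ref{lem:network}, Step~1 takes at most one parametric flow computation per member. Step~2 takes $\O(n^2)$ operations per member if $B_M$ is assembled from $U_M$ and the sets $B_{M-i}$ of the children. By Lemma~\ref{lem:correct}, we obtain the claim vector $x$ after at most $n$ rounds. By Theorem~\ref{thm:char}, it remains to test $x(N)=v(N)$.

For rational data, the values of $v$ have a common denominator of polynomial length, by the integrality of minimum cost flows. Each round multiplies the common denominator of these values and the claims by at most $n$, and all claims lie in $[0,v(N)]$. So all numbers have polynomial length.
\end{proof}

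The same algorithm applies to all games that are convex except for a few players.

\begin{theorem}[Almost Convex Games]\label{thm:oracle}
Let a game be given by a value oracle, together with a set $K$ such that all players outside $K$ are convex in $N$. Then $2^{|K|}n^{\O(1)}$ operations and oracle calls suffice to decide whether the EA exists and to compute it. Every deterministic algorithm for this task needs at least $2^{|K|}-2$ oracle calls in the worst case.
\end{theorem}
\begin{proof}
Put $K(M)=K\cap M$, so that $|\M|=2^{|K|}$ and Lemma~\ref{lem:correct} applies. The function $U\mapsto v(P_M\cup U)-x(P_M)-\lambda|U|$ is supermodular on the sets between $K(M)\setminus A$ and $M\setminus A$. If the empty set is among them, its value is non-positive by (C2). We use Dinkelbach's method (cf.\ \cite{Din67}). Start with $\lambda=\rho(P_M\cup(M\setminus A))$. As long as the maximum of the function is positive, take a maximizer $U$ and set $\lambda=\rho(P_M\cup U)$. A set that has a positive value after this increase of $\lambda$ has overtaken $U$, so it has fewer elements than $U$. Hence, $\lambda=\lambda_M$ after at most $n$ steps. A player belongs to $U_M$ if and only if the maximum is still $0$ when this player is forced into $U$. Thus, \eqref{eq:ratio} takes $\O(n)$ submodular minimizations.

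For the lower bound, note that the EA of the zero game is the zero vector. For $\emptyset\ne X\subsetneq K$, let $v_X(T)=1$ if $T\cap K=X$, and $v_X(T)=0$ otherwise. All players outside $K$ are convex in $v_X$. The zero vector is not its EA, because $\lambda_1>0$. Each oracle call distinguishes at most one of these games from the zero game.
\end{proof}

We finally return to the \emph{deviation} $\max_i x_i-\min_i x_i$ studied in \cite{HK21}. For an exchange with $k=0$, we have $\M=\{N\}$ and $P_N=A$. By the proof of Lemma~\ref{lem:network}, every $A_\tau$ is a best candidate of its round, so $x(A_\tau)=v(A_\tau)$. Hence, the EA exists. A core element pays at least as much as $x$ in total to the players of the first round, and at most as much to those of the last round. So no core element has a smaller deviation, as shown in \cite{HK21}.

Two examples explain why the deviation cannot take the place of the claims. First, it does not determine the EA even for $k=0$. Three disjoint unit trades with profits $2,4,6$ have the EA $(1,1,2,2,3,3)$, and the core element $(1,1,1,3,3,3)$ has the same deviation. Second, the EA need not have the smallest deviation for $k>0$. Take the assignment game with one isolated trade of profit $20$ and a path of three trades with profits $10,10,8$. Its claim vector is $(10,10,5,5,5,3)$. The claims add up to $v(N)=38$, so this is the EA. The core element $(10,10,4,6,4,4)$ has a smaller deviation.

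\section{Lower Bounds}\label{sec:lower}
Definition~\ref{def:witness} alternates between all players of a set and some witness for each of them. We now show that assignment games can use this alternation to evaluate quantified Boolean formulas.

Take a directed graph, possibly with loops, in which each node $p$ has a label $y_p>0$. For each node we create a seller $p^+$ and a buyer $p^-$, both with label $y_p$. For each arc $(p,q)$ we create a trade between $p^+$ and $q^-$ with profit $y_p+y_q$. In the resulting assignment game, a matching earns the sum of the labels that it covers. So $v(T)\le y(T)$, with equality if and only if $T$ has a perfect matching. For a node set $W$, let $W^\pm$ be the set of its players. It has a perfect matching if and only if $W$ can be partitioned into directed cycles. In this case we call $W$ \emph{coverable}.

\begin{lemma}\label{lem:pairs}
Restrict the game to the players of nodes with pairwise different labels. Then every set supported by $y$ has the form $P^\pm$. The witnesses for $p^+$, and those for $p^-$, are the sets $W^\pm$ such that $W$ is coverable, $p$ has the smallest label in $W$, and $(W-p)^\pm$ is supported.
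\end{lemma}
\begin{proof}
We use induction on the size of the set. A witness for $p^+$ or $p^-$ consists of a smaller supported set, which has the form $P^\pm$, and a non-empty subset of $\{p^+,p^-\}$. It has a perfect matching, so it contains both players. Every supported set is a union of witnesses. The description of the witnesses now follows from Definition~\ref{def:witness}.
\end{proof}

We may therefore speak of supported sets of nodes and of witnesses for nodes.

Let $\Phi=\mathsf Q_1\xi_1\cdots\mathsf Q_h\xi_h\,\varphi$ be a quantified formula with $\varphi$ in 3-CNF. Deciding its truth is PSPACE-complete (cf.\ \cite{SM73}). Let $\psi$ arise from $\varphi$ by adding a new variable $\xi_0$ to every clause. For $0\le j\le h$, put
\[
\Phi_j=\mathsf Q_{j+1}\xi_{j+1}\cdots\mathsf Q_h\xi_h\,\psi,
\]
a formula in the variables $\xi_0,\dots,\xi_j$. If $\xi_0$ is true, then every $\Phi_j$ is true. If $\xi_0$ is false, then $\Phi_0$ equals $\Phi$.

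We first build a monotone circuit. It has an \emph{input gate} $I_\ell$ for each literal $\ell$ of $\xi_0,\dots,\xi_h$ and an OR gate for each clause of $\psi$. A chain of binary AND gates combines the clauses into a gate $G_h$. For $j=h,\dots,1$, we add the gates $g_\ell=G_j\wedge I_\ell$ for both literals $\ell$ of $\xi_j$, and a gate $G_{j-1}$. The latter is the OR of these two gates if $\mathsf Q_j=\exists$, and their AND otherwise. The last gate is $r=g_{\neg\xi_0}=G_0\wedge I_{\neg\xi_0}$. Each AND gate reads its two operands through two private \emph{buffers}, which are OR gates with a single input.

\emph{Stage $j$} consists of $G_j$ and the gates $g_\ell$ for literals $\ell$ of $\xi_j$. Stage $h$ also contains all input gates and all gates that evaluate $\psi$. A buffer belongs to the stage of its AND gate.

The directed graph has one node for each gate, and the following further nodes and arcs. We write $p\leftrightarrow q$ for a pair of opposite arcs.
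\begin{itemize}
\item Each variable $\xi_j$ has an \emph{anchor} $a_j$ with a loop. Each literal $\ell$ of $\xi_j$ has a \emph{key} $\kappa_\ell$ with the arcs $\kappa_\ell\leftrightarrow a_j$ and $a_j\to I_\ell\to\kappa_\ell$.
\item An OR gate $q$ has the arcs $q\leftrightarrow p$ for each of its inputs $p$.
\item An AND gate $q$ with buffers $p_1,p_2$ has the arcs $q\to p_1\to p_2\to q$.
\item An \emph{absorber} of a node $p$ is a new node $p'$ with a loop and the arcs $p\leftrightarrow p'$. Every gate except $r$ has one absorber, and so has every key of $\xi_1,\dots,\xi_h$. The key $\kappa_{\xi_0}$ has $d$ absorbers $o_1,\dots,o_d$, where $d\in\{1,2\}$ is chosen later.
\end{itemize}

We order the nodes as follows. The anchors come first, followed by the keys. Then, for $j=h,\dots,1$, we list stage $j$ and after it the absorbers of the two keys of $\xi_j$. Stage $0$ and $o_1,\dots,o_d$ come last. Within a stage, gates come after their inputs, and the buffer $p_1$ comes before $p_2$. The absorber of a gate is placed directly after this gate. Let $V$ be the set of all nodes before $r$, that is, all nodes except $r,o_1,\dots,o_d$. The nodes of $V$ get the labels $|V|+10,\dots,11$ in this order. The node $r$ gets the label $3$, and each $o_i$ gets the label $1$.

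\begin{lemma}\label{lem:qbf}
The set $V$ is supported by $y$. The node $r$ has a witness if and only if $\Phi$ is true.
\end{lemma}
\begin{proof}
A witness for a node of $V+r$ contains no later node, so we can work in $V+r$, where Lemma~\ref{lem:pairs} applies. A node with a loop is its own witness. For a literal $\ell$ of $\xi_j$, the sets $\{a_j,\kappa_\ell\}$ and $\{a_j,\kappa_\ell,I_\ell\}$ are witnesses for $\kappa_\ell$ and $I_\ell$.

A gate has no loop. So a witness for it contains an earlier in-neighbor and an earlier out-neighbor. The only earlier out-neighbor of $I_\ell$ is $\kappa_\ell$. The earlier out-neighbors of an OR gate are its inputs. An AND gate has $p_1$ as its only earlier out-neighbor and $p_2$ as its only earlier in-neighbor. This shows:
\begin{itemize}
\item[(a)] A supported set contains the key of each of its input gates, an input of each of its OR gates, and both buffers and both operands of each of its AND gates.
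\end{itemize}
Let $\ell$ be a literal of $\xi_j$ and let $W$ be a witness for $g_\ell$. By (a), $\kappa_\ell\in W$. All absorbers of keys of $\xi_j$ come after $g_\ell$. So $a_j$ is the only possible successor of either key on a cycle in $W$. As $W$ is coverable, we get:
\begin{itemize}
\item[(b)] No witness for $g_\ell$ contains $\kappa_{\neg\ell}$.
\end{itemize}
For an assignment $\alpha$ of $\xi_0,\dots,\xi_j$, let $P_\alpha$ be the largest supported subset of $V+r$ that contains no key of a literal that $\alpha$ makes false. It contains all nodes of $V$ with a loop. By (a) and the witnesses given above, it contains $I_\ell$ if and only if $\alpha$ does not make $\ell$ false. We claim a converse of (a):
\begin{itemize}
\item[(c)] Let $\alpha$ assign $\xi_0,\dots,\xi_j$. An OR gate of stage $j$ lies in $P_\alpha$ if one of its inputs does. An AND gate of stage $j$ lies in $P_\alpha$ if both buffers do, and hence if both operands do.
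\end{itemize}
Let $q$ be such a gate, and let $W$ consist of $q$ and all earlier nodes of $P_\alpha$. Then $W-q$ is supported, and we have to cover $W$. Take the cycle through $q$ and the given input, or through $q$ and its two buffers. Pair every other gate in $W$ with its absorber, which precedes $q$. For $i>j$, pair the keys of $\xi_i$ with their absorbers, which precede stage $j$. For $i\le j$, only one key of $\xi_i$ lies in $W$, and we pair it with $a_i$. All remaining nodes have loops. So $W$ is a witness for $q$, and (c) follows.

We now show by downward induction on $j$ that every assignment $\alpha$ of $\xi_0,\dots,\xi_j$ satisfies
\begin{equation}\label{eq:eval}
G_j\in P_\alpha\iff\Phi_j(\alpha)\text{ is true}.
\end{equation}
For $j=h$, (a) and (c) show that a gate used for $\psi$ lies in $P_\alpha$ exactly if it evaluates to true. Assume \eqref{eq:eval} for some $j\ge1$. Let $\alpha$ assign $\xi_0,\dots,\xi_{j-1}$, and let $\alpha\ell$ be the extension that makes the literal $\ell$ of $\xi_j$ true. We have $P_{\alpha\ell}\subseteq P_\alpha$. By (b), every witness for $g_\ell$ inside $P_\alpha$ lies inside $P_{\alpha\ell}$. Together with (a) and (c), this gives
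\[
g_\ell\in P_\alpha\iff g_\ell\in P_{\alpha\ell}\iff G_j\in P_{\alpha\ell}\iff\Phi_j(\alpha\ell)\text{ is true}.
\]
Applying (a) and (c) to $G_{j-1}$ yields \eqref{eq:eval} for $j-1$.

By (b), $r$ has a witness if and only if $r\in P_{\neg\xi_0}$. By (a), (c) and \eqref{eq:eval}, this holds if and only if $\Phi$ is true.

It remains to find witnesses for the OR and AND gates in $V$. If $\xi_0$ is true, then all clauses of $\psi$ and all $\Phi_j$ are true. So each clause gate, each gate of the chain, each $G_j$ and each $g_\ell\ne r$ lies in some $P_\alpha$, and by (a) so do their buffers. By (c), the two buffers of $r$ lie in $P_{\xi_0}$ and $P_{\neg\xi_0}$, respectively.
\end{proof}

\begin{theorem}[Assignment Games]\label{thm:pspace}
Deciding whether an exchange with rational data has an EA is PSPACE-complete, even for assignment games with integer profits in $\O(n)$. For these games, computing the payment of a given player is PSPACE-hard even if the EA is promised to exist. Under ETH, neither problem can be solved in time $2^{o(k)}n^{\O(1)}$.
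\end{theorem}
\begin{proof}
Definition~\ref{def:witness} can be checked by enumerating subsets, with recursion depth $\O(n)$. The values of $v$ are computable in polynomial time, and the claims have polynomial length by the proof of Theorem~\ref{thm:flow}. So the claim vector is computable in polynomial space, and Theorem~\ref{thm:char} shows membership in PSPACE.

For hardness, we determine the claim vector $x$ of the game constructed above. For each $i$, the set $V\cup\{r,o_i\}$ is coverable. To see this, use the cycle through $r$ and its buffers, pair $\kappa_{\xi_0}$ with $o_i$ and $\kappa_{\neg\xi_0}$ with $a_0$, pair all other gates and keys with their absorbers, and use loops for the rest. Since each $o_i$ has a loop, we also get $v(N)=y(N)$.

Let $\mu$ be a label. Suppose that exactly the players with larger labels are fixed, and that their claims equal their labels. Then every candidate satisfies
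\[
\rho(T)\le\frac{y(T\setminus A)}{|T\setminus A|}\le\mu.
\]
Equality holds throughout if and only if $T$ is a witness, with respect to $y$, for a player with label $\mu$. If all players with label $\mu$ have such a witness, then the round fixes exactly these players, with claim $\mu$. By Lemma~\ref{lem:qbf}, we therefore reach $A=V^\pm$ with $x_A=y_A$.

If $\Phi$ is true, the argument continues with $r$ and then with the nodes $o_i$. So $x=y$, and this vector is the EA.

Let $\Phi$ be false, and let $T$ be a candidate in the next round. Let $T'\subseteq T$ be the set covered by an optimal matching, so that $v(T)=y(T')$. If $T'$ misses a player of $T\cap A$, then $\rho(T)<0$, because this player has a label of at least $11$ and $y(N\setminus A)\le10$. Otherwise, $T'\cap A=T\cap A$ is supported. By Lemma~\ref{lem:pairs}, the set $U=T'\setminus A$ then has equally many sellers and buyers. Moreover, $U\ne\{r^+,r^-\}$, since $r$ has no witness. So $U$ has at least as many players with label $1$ as with label $3$, and
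\[
\rho(T)=\frac{y(U)}{|T\setminus A|}\le 2.
\]
Each set $(V\cup\{r,o_i\})^\pm$ is a candidate with offer $2$. Thus, all $2+2d$ remaining players receive the claim $2$, and
\[
x(N)-v(N)=2(2+2d)-(6+2d)=2d-2.
\]

We now apply Theorem~\ref{thm:char}. For $d=2$, the EA exists if and only if $\Phi$ is true. For $d=1$, it always exists, and it pays $r^+$ the amount $3$ if $\Phi$ is true and $2$ otherwise.

Finally, $k\le n$, and $n$ is linear in the number $\nu$ of variables and clauses of $\varphi$. Under ETH, 3-SAT cannot be solved in time $2^{o(\nu)}$ (cf.\ \cite{IPZ01}). Taking all quantifiers existential proves the last statement.
\end{proof}

The dependence on $\sigma$ in Theorem~\ref{thm:flow} is needed even if there is only one quota.

\begin{theorem}[A Single Quota]\label{thm:clique}
Consider exchanges with unit volumes, polynomially bounded integer profits and a single quota with an integer bound. Under ETH, there is no computable function $g$ such that one can decide in time $g(\sigma)\,n^{o(\sigma)}$ whether the equal division of $v(N)$ is the EA.
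\end{theorem}
\begin{proof}
Under ETH, one cannot decide in time $g(\sigma)|J|^{o(\sigma)}$ whether a simple graph with vertex set $J$ has a clique of size $\sigma$ (cf.\ \cite{CHKX06}). We repeatedly delete vertices of degree less than $\sigma-1$, and may then assume $|J|>\sigma\ge2$. Let $e(X)$ be the number of edges inside $X\subseteq J$, and put
\[
\theta=\binom\sigma2-1,\qquad \eta(X)=\sigma\,e(X)-\theta|X|.
\]
For $|X|<\sigma$, we have $e(X)\le|X|(\sigma-2)/2$ and thus $\eta(X)\le0$. For $|X|=\sigma$, we have $\eta(X)>0$ if and only if $X$ is a clique. The degree bound gives $e(J)-e(X)\ge(\sigma-1)|J\setminus X|/2$, so $\eta(X)\le\eta(J)$ for all $X$. In particular, $\eta(J)\ge0$. Let
\[
\Gamma=\eta(J)+\sigma|J|,\qquad\lambda=\Gamma(|J|-\sigma)-\eta(J)\ge\sigma|J|.
\]

The sellers are the vertices in $J$. Each edge of the graph becomes a buyer that trades with both of its ends at profit $(\lambda+\sigma)/2$. Each $j\in J$ has a private buyer with profit $2\lambda+\theta-\sigma\deg(j)$. One more buyer, the \emph{hub}, trades with every seller at profit $\Gamma$. All volumes are $1$. The only quota limits the hub to $|J|-\sigma$ units, so the total overbooking is $\sigma$.

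We maximize $\Psi(T)=v(T)-\lambda|T|$ for a fixed set $X=J\setminus T$ of absent sellers. An edge buyer adds $\sigma$ to $\Psi$ if both ends are present, and a negative amount otherwise. The private buyer of $j$ adds $\lambda+\theta-\sigma\deg(j)>0$ if $j$ is present, and $-\lambda$ otherwise. Without the hub, the maximum is therefore
\[
\sigma\,e(J\setminus X)+\sum_{j\in J\setminus X}\big(\theta-\sigma\deg(j)\big)=\eta(X)-\eta(J)\le0,
\]
where we used $\sum_{j\notin X}\deg(j)=e(J\setminus X)+e(J)-e(X)$. The hub adds $\Gamma(|J|-\max\{\sigma,|X|\})-\lambda$. With the hub, the maximum is thus
\[
\eta(X)-\Gamma\max\{0,|X|-\sigma\}.
\]
For $X=\emptyset$ it is attained by $T=N$, so $v(N)=\lambda n$. Since $\Gamma\ge\eta(X)$, the maximum is positive if and only if $X$ is a clique of size $\sigma$.

If there is no such clique, then $N$ is a best candidate in the first round, and the equal division is the EA. Otherwise, some claim exceeds $\lambda$, and by Theorem~\ref{thm:char} the equal division is not the EA. Doubling all profits makes them integral.
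\end{proof}

\section{Outlook}
The claim vector decides the existence of the EA in every game, and network flows compute it efficiently if an exchange has few contested players or, for integral quantities, little overbooking. Our lower bounds leave room for restrictions of other kinds. We do not know the complexity of the EA for assignment games on planar graphs or on graphs of bounded treewidth. It would also be interesting to know whether one parametric flow computation per subgame suffices in Theorem~\ref{thm:flow}, as it does in the convex case.

\end{document}
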